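# The Memory Needed for Exact Forecasting in Generic Non-Binary or Persistent Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact forecasting with a dynamic Bayesian network (DBN) normally carries an exponentially large table from one interval to the next. We ask whether another representation can be smaller. We allow every recursive forecaster built from arithmetic, comparisons, exponentials and logarithms, and count the real numbers it must carry over an unbounded horizon. For every time-invariant structure whose variables have $\kappa\ge3$ values, and almost all parameters, the least number lies between $\sum_C((\kappa-1)^{w_C}-1)$ and $\sum_C(\kappa^{w_C}-1)$. Here $C$ ranges over the infinite components of the moral graph on the hidden ancestors of the observations, and $w_C$ is the size of a smallest cut between past and future. For persistent structures, in which each hidden variable depends on its previous value, we determine the number exactly, for all cardinalities and almost all parameters: one joint table per component is optimal. On an open set of parameters of a persistent structure, the same number governs the bits needed by any finite-state forecaster at high accuracy. No complexity assumption is used. An example shows that binary networks without persistence can need exponentially less memory than their cuts suggest.

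*Key words:* Forecasting, dynamic Bayesian networks, multiagent systems, lower bounds, finite-dimensional filters, Lie algebras

## 1. Introduction

An agent that forecasts a stochastic system indefinitely must summarize the past in a state of fixed size. When the system is a DBN, the usual summary is the *forward message*, a table over variables that separate the past from the future [1, 2]. The separating set can be optimized [3], but the table remains exponential in its size. Russell and Norvig [4, p. 564] remark that no way around this difficulty is known.

Xiang, Smith and Kroes [5] found a way around it in one situation. They section the domain among agents as a dynamic multiply sectioned Bayesian network (DMSBN), and assume that the agent interfaces are always observed. The forward message then splits into one table per agent. This raises the question of whether such observations are necessary, or whether a better representation could achieve the same saving without them.

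Without such observations, the message generally loses all conditional independence [6, 7]. This excludes factorization but not compression. A distribution with no independence may still be described by a few numbers, as a mixture, a low-rank tensor or the state of a recurrent neural network. Special models do permit large savings in exact inference [8, 9, 10]. For general models, research has turned to approximation [6, 11].

Existing lower bounds do not answer the question. Treewidth bounds [12] rest on complexity assumptions and worst-case tables. The Hankel rank [13] bounds only linear summaries, and is exponential even for independent agents. Lie algebras have been used to exclude finite-dimensional filters [14], but those arguments vary a continuous observation. With discrete observations the posteriors form a countable set, whose closure is often a Cantor set.

In this work, we prove lower bounds that do not depend on the representation. They hold for almost all parameters of every structure that has no binary variable or is persistent. The proof has two parts. First, rescaling at a fixed point shows that a small forecaster confines a family of posteriors to an algebraic set of small dimension. A related rigidity of self-affine sets appears in [15]. Second, we continue the probability tables to complex values, where the network becomes a circuit controlled through a single sensor, and prove that this circuit is universal. This part draws on ideas from quantum control [16, 17].

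Section 2 gives background, and Section 3 defines width. Section 4 states the theorems and applies them to DMSBNs. Section 5 reduces the lower bounds to an algebraic condition, which Sections 6 and 7 verify. Section 8 treats finite precision, and Section 9 treats binary networks. Section 10 concludes.

## 2. Background

### 2.1. Dynamic Bayesian Networks

**Definition 1.** A **structure** consists of a finite set $V$ of variables, each with $\kappa_v\ge2$ values, a subset of **observed** variables, and arcs $u_t\to v_t$ or $u_{t-1}\to v_t$ repeated for all $t$. The arcs within a slice are acyclic. A **parameter** $\theta$ gives each variable a conditional probability table (CPT), used at all times $t\ge1$.

Slice 0 has its own arbitrary positive CPTs on the arcs within the slice. The strictly positive parameters form an open convex set $\Theta$, and "almost every" refers to Lebesgue measure on it. We write $Y_t$ for the vector of observed variables, and $\kappa_-,\kappa_+$ for the least and greatest cardinality.

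A hidden variable with no observed descendant does not affect the observations. *We assume that all such variables have been deleted.*

### 2.2. Forecasters

We call a map *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. This includes every loop-free program that uses real constants, arithmetic, roots, comparisons, exponentials and logarithms. In particular, it includes neural networks with ReLU, sigmoid or softmax units. Compositions of tame maps are tame. The closure of a tame image of $\mathbb R^d$ is a finite union of embedded analytic submanifolds of dimension at most $d$ [18, 19].

**Definition 2.** A **forecaster with $d$ registers** has state space $\Omega\times\mathbb R^d$, with $\Omega$ finite, and an initial state for each value of $Y_0$. For each observation vector $y$, it has a tame update map and a tame output. It is **exact** if, after every history $h=(y_0,\dots,y_t)$, the output for $y$ equals $P(Y_{t+1}=y\mid h)$. The **memory** $D(\theta)$ is the least $d$ of an exact forecaster.

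The forecaster may depend on the model in any way. The set $\Omega$ and the work within a step may be arbitrarily large. Some restriction on the maps is unavoidable, since otherwise the digits of one register could hold the whole history.

### 2.3. Matrix Groups

We use the following standard facts over $\mathbb C$. For the first three, see [20, §§2, 7, 8].

- **(A1)** A group generated by connected algebraic groups of matrices is algebraic, and its Lie algebra is generated by theirs.
- **(A2)** The Lie algebra of an algebraic group contains the logarithm of each unipotent element. Suppose it contains $\sum_j\lambda_jX_j$, where the $X_j$ commute and are diagonalizable with integer eigenvalues, and the $\lambda_j$ are linearly independent over $\mathbb Q$. Then it contains each $X_j$.
- **(A3)** A Lie algebra of matrices has the same derived algebra as the smallest algebraic Lie algebra containing it.
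- **(A4)** The action of $\mathfrak{sl}(U)$ on $\mathrm{Sym}^kU$ is irreducible. By Burnside's theorem, irreducibility of a tuple of matrices is a Zariski open condition. Two representations of equal dimension with equal traces are conjugate if one is irreducible.

The next lemma is familiar in quantum control; see, e.g., [21]. For $U=\bigotimes_xU_x$ with $\dim U_x\ge2$, let $W_S=\bigotimes_{x\in S}\mathfrak{sl}(U_x)$, acting as the identity on the other factors. Then $\mathfrak{gl}(U)=\bigoplus_SW_S$.

**Lemma 1.** *Let a Lie algebra $\mathfrak g\subseteq\mathfrak{gl}(U)$ contain every $\mathfrak{sl}(U_x)$. Join $x$ and $y$ if some element of $\mathfrak g$ has a nonzero component in $W_{\{x,y\}}$. If this graph is connected, then $\mathfrak g\supseteq\mathfrak{sl}(U)$.*

Proof: The $W_S$ are pairwise non-isomorphic irreducible modules for $\bigoplus_x\mathfrak{sl}(U_x)$. Hence $\mathfrak g$ contains each $W_S$ in which it has a nonzero component.

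Suppose $W_S\subseteq\mathfrak g$, $x\in S$, and $y$ is joined to $x$. If $y\notin S$, then
$$[P\otimes X\otimes I,\ I\otimes X'\otimes Z]=P\otimes[X,X']\otimes Z$$
gives $W_{S\cup\{y\}}$. If $y\in S$, then
$$[P\otimes X\otimes Z,\ I\otimes X'\otimes Z]=P\otimes[X,X']\otimes Z^2,$$
with $\operatorname{tr}Z^2\ne0$, gives $W_{S\setminus\{y\}}$. Additions reach the full index set. Deletions in order of decreasing distance from any nonempty $S$ then reach $S$. □

## 3. Hidden Components and Their Width

A *family* is a node of the unrolled network, hidden or observed, together with its parents.

**Definition 3.** The **hidden graph** $H$ has a node $v_t$ for each hidden $v$ and each $t\in\mathbb Z$. Two nodes are adjacent if they lie in a common family. A **component** is an infinite connected component of $H$. Its **width** $w_C$ is the fewest nodes whose deletion separates all sufficiently early nodes of $C$ from all sufficiently late ones.

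A connected part of $H$ that contains two copies of a variable is invariant under a shift. Hence the finite parts have at most $|V|$ nodes, and there are finitely many components. Each component $C$ has a least period $p_C$. Let $p$ be the least common multiple of these periods.

Counting time in periods, $C$ is a graph on $K\times\mathbb Z$, for some $K\subseteq V$, invariant under the unit shift. Its *quotient* is a multigraph on $K$. The *winding* of a cycle in the quotient is the shift between the ends of its lift. The next lemma is a form of duality for periodic flows; compare [22].

**Lemma 2.** *Let a connected, locally finite, shift-invariant graph on $K\times\mathbb Z$ have width $w$.*

*(a) There are integers $\alpha_v\le\beta_v$ with $\sum_v(\beta_v-\alpha_v)=w$, such that $s'-s\le\beta_v-\alpha_u$ whenever $(u,s)$ and $(v,s')$ are adjacent.*

*(b) The quotient has vertex-disjoint cycles whose windings are positive and sum to $w$.*

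Proof: Let $\ell(u,v)$ be the largest $s$ such that $(v,s)$ is equal or adjacent to $(u,0)$, or $-\infty$ if there is none. Take a permutation of $K$ of maximum total weight $w^*$ for $\ell$. Duality for the assignment problem gives integers with $\beta_v-\alpha_u\ge\ell(u,v)$ and $\sum_v(\beta_v-\alpha_v)=w^*$. Put
$$P_n=\{(v,s):s\le n+\alpha_v\},\qquad S_n=\{(v,s):n+\alpha_v<s\le n+\beta_v\}.$$
Every neighbour of $P_n$ lies in $P_n\cup S_n$, so $w\le w^*$.

No cycle of the permutation has negative weight, since $\ell(v,v)\ge0$. A cycle of weight $a>0$ lifts to $a$ disjoint paths from the infinite past to the infinite future. Hence $w\ge w^*$. □

Width is thus computable in polynomial time. The following upper bound is the usual message passing [1, 3], applied to each component separately.

**Proposition 1.** *For every $\theta\in\Theta$, $D(\theta)\le\sum_C(\kappa_+^{w_C}-1)$.*

Proof: Once observations are entered, each CPT is a factor on a clique of $H$. For a component $C$, multiply the factors that meet $P_n$, sum out $P_n$, and normalize. The result is a table on $S_n$.

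At time $t$, keep this table for the largest $n$ such that $S_n$ and these factors belong to times at most $t$. To advance $n$, multiply by the new factors, sum out $P_{n+1}\setminus P_n$, and normalize.

In the ratio $P(y_0,\dots,y_{t+1})/P(y_0,\dots,y_t)$, all old factors outside the components cancel. The remaining unabsorbed factors lie in a window of bounded length. So updates and forecasts are rational functions of the tables, selected by the observations in this window and by $t\bmod p$. These are stored in $\Omega$, which also handles the first boundedly many steps. □

## 4. Main Results and an Application

**Theorem 1.** *Let every variable of a structure have at least three values. For almost every $\theta$,*
$$\sum_C\big((\kappa_--1)^{w_C}-1\big)\ \le\ D(\theta)\ \le\ \sum_C\big(\kappa_+^{w_C}-1\big).$$

For a class of such structures with bounded cardinalities, generic memory is therefore polynomial in $|V|$ if and only if all widths are $O(\log|V|)$.

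**Definition 4.** A structure is **persistent** if every hidden variable $v$ has the arc $v_{t-1}\to v_t$. Each component then consists of all copies of a set of variables. Let $N_C$ be the number of joint values of this set, and put $D^*=\sum_C(N_C-1)$.

**Theorem 2.** *For every persistent structure, with any cardinalities, $D(\theta)=D^*$ for almost every $\theta$.*

The third theorem needs neither exactness nor tameness. Let $\mathrm{Bits}(\theta,\delta)$ be the binary logarithm of the fewest states of a deterministic finite-state machine whose forecasts are within $\delta$ of the true probabilities after every history.

**Theorem 3.** *For every persistent structure there is a nonempty open subset of $\Theta$ on which*
$$\mathrm{Bits}(\theta,\delta)=D^*\log_2(1/\delta)+O(1)\qquad(\delta\to0).$$
*The $O(1)$ term may depend on the model.*

**Multiagent forecasting.** With its sectioning ignored, a time-invariant DMSBN is a DBN. A team of agents is a forecaster whose registers are those of all its members, so our bounds apply however much the agents communicate.

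Every family of a DMSBN lies in one subnet. When the agent interfaces are observed, each component therefore belongs to one agent, and its width is at most the size of that agent's forward interface. This is the saving of [5]. Theorem 1 gives a converse for generic non-binary networks: memory is small only if the observed variables leave components of small width.

For example, let each of $n$ agents own one component of $\phi$ persistent hidden variables, each with $\kappa$ values and a private sensor. With the interfaces observed, the generic memory is exactly $n(\kappa^\phi-1)$, so one table per agent is optimal. If some persistent interface variables are hidden and join the components, the generic memory is at least $\kappa^{n\phi}-1$.

The latter bound also holds if those variables merely go missing, independently of the process and across time, with any positive probability. Histories in which they are always missing then have positive probability, and an exact forecaster must handle them.

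## 5. From Forecasters to Ranks

For configurations $\sigma,\sigma'$ of a slice, let $M_y[\sigma,\sigma']=P(\sigma'\mid\sigma)$ if $\sigma'$ shows the observation $y$, and $0$ otherwise. For a word $u$, let $M_u$ be the corresponding product.

If $\theta\in\Theta$ and $u$ is nonempty, each column of $M_u$ is either positive or zero. Hence $M_u$ has a simple, strictly dominant eigenvalue. Let $0$ denote the all-zero observation, and let $\lambda,\ell,\rho$ be the dominant eigenvalue and the left and right eigenvectors of $M_0$, with $\ell\rho=1$. Put
$$c(u)=\ell M_u\rho=\lim_{n\to\infty}\lambda^{-n}\operatorname{tr}(M_0^nM_u).\tag{1}$$
This is an analytic function on $\Theta$.

We will declare some observed variables *free*. Let $\mathcal A$ be the set of observation vectors in which the free variables are $0$ or $1$ and the others are $0$. For a word $u$ over $\mathcal A$, define
$$r_\theta(u,k)=\operatorname{rank}\big[c(h\,u\,h')^k\big]_{h,h'\in\mathcal A^*}.$$
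For $k=1$ this is a Hankel rank. Its growth in $k$ bounds nonlinear memory.

**Lemma 3.** *If $\theta\in\Theta$ has an exact forecaster with $d$ registers, then $r_\theta(u,k)=O(k^d)$ for some word $u$ over $\mathcal A$.*

Proof: Identify two row vectors $b$ if they give the same values $bM_{h'}\mathbf 1$ for all words $h'$. Each $M_y$ acts on the quotient space $\mathcal P$, and finitely many of these values serve as coordinates.

If $b$ is the posterior after a history $h$, then $bM_{h'}\mathbf 1=P(h'\mid h)$. This is a product of successive forecasts, and so a tame function of the forecaster's state. Hence the closure of the set of posteriors lies in finitely many submanifolds of $\{b\in\mathcal P:b\mathbf 1=1\}$, each of dimension at most $d$.

*Localization.* Let $\Lambda$ be the closure of the normalized vectors $\ell M_h$, $h\in\mathcal A^*$. The posterior after $0^n$ tends to a multiple of $\ell$, so these submanifolds cover $\Lambda$. A locally closed set with empty interior is nowhere dense. Therefore one of them, $\mathcal M$, contains a nonempty relatively open subset of $\Lambda$.

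Choose $h$ with $\ell M_h$, normalized, in this subset, and put $u_0=0^nh$. For large $n$, the normalized action of $M_{u_0}$ maps all of $\Lambda$ into $\mathcal M$. Its attracting fixed point $b^*$ lies in $\Lambda$, and hence in $\mathcal M$.

Let $u=u_0^{\dim\mathcal P}$, so that $M_{u_0}$ is invertible on $\mathcal PM_u$. The right dominant eigenvector $\rho_0$ of $M_{u_0}$ is a limit of multiples of $M_{u_0}^j\mathbf 1$, so it defines a functional on $\mathcal P$. Work in the affine space
$$\{b\in\mathcal PM_u: b\rho_0=1\},$$
with $b^*$ as origin. There $M_{u_0}$ acts as an invertible linear map $g$ of spectral radius less than 1. The compact set $\Lambda'=\Lambda M_u$, so normalized, satisfies $g\Lambda'\subseteq\Lambda'$. Local equations for $\mathcal M$ give smooth functions that vanish on $\Lambda'$ near the origin. The common kernel of their differentials has dimension at most $d$.

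*Rescaling.* Let $f$ be one of these functions. Choose complex coordinates adapted to the generalized eigenspaces of $g$. Give each monomial a weight, the modulus of the product of its eigenvalues. Let $f_\tau$ be the part of the Taylor series of $f$ of weight $\tau$. Only finitely many monomials have weight above any positive number, so $f_\tau$ is a polynomial.

For $z\in\Lambda'$, the sequence $f_\tau(g^jz)$ has the form $\sum_{|\zeta|=\tau}q_\zeta(j)\zeta^j$ with polynomials $q_\zeta$. Such a sequence is $o(\tau^j)$ only if it is identically zero. If $\tau$ were the largest weight with a nonzero sequence, Taylor's theorem would give, for large $j$,
$$0=f(g^jz)=f_\tau(g^jz)+o(\tau^j),$$
a contradiction. Thus every $f_\tau$ vanishes on $\Lambda'$.

The linear part of $f$ is the sum of those of the $f_\tau$. So $\Lambda'$ lies in an algebraic set whose tangent space at the origin has dimension at most $d$. Its irreducible components through the origin have dimension at most $d$, and they contain $g^j\Lambda'$ for large $j$. Applying $g^{-j}$, we see that $\Lambda'$ lies in an algebraic set of dimension at most $d$.

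Polynomials of degree at most $k$ therefore span a space of dimension $O(k^d)$ on $\Lambda'$. After the rows are rescaled, each column of $[c(huh')^k]$ is such a polynomial evaluated at points of $\Lambda'$. □

To bound these ranks from below, we use special parameters. An observed node is *attached* to $C$ if it has a parent in $C$. It is attached to at most one component. If $p$ divides the length of $u\in\mathcal A^*$, let $u_C$ be the word that lists, period by period, the values of the free nodes attached to $C$.

**Definition 5.** A parameter in the closure of $\Theta$ is a **witness** of order $k$ with sizes $(n_C)$ if there are nonnegative invertible $n_C\times n_C$ matrices $T^C_a$, with $T_0^C$ primitive, such that:

(i) for some $\gamma>0$ and all nonempty $u\in\mathcal A^*$ of length divisible by $p$, $\operatorname{tr}M_u=\gamma^{|u|}\prod_C\operatorname{tr}T^C_{u_C}$;

(ii) for each $C$, the matrices $T_a^C$ act irreducibly on $\mathrm{Sym}^k\mathbb C^{n_C}$.

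**Lemma 4.** *If a witness with sizes $(n_C)$ exists for every $k$, then $D(\theta)\ge\sum_C(n_C-1)$ for almost every $\theta$.*

Proof: Consider a witness of order $k$. By (i), $M_0^p$ has the same nonzero eigenvalues, with multiplicity, as $\gamma^p\bigotimes_C(T_0^C)^{p/p_C}$. So $M_0$ has a simple, strictly dominant eigenvalue, and $c$ extends continuously to the witness. There (1) gives
$$c(u)=\gamma^{|u|}\prod_C\ell_CT^C_{u_C}\rho_C,$$
where $\ell_C,\rho_C$ are the Perron vectors of $T_0^C$, with $\ell_C\rho_C=1$.

Fix $u$. By passing to a submatrix, we may pad $u$ with zeros and assume that $p$ divides the lengths of $h,u,h'$. Up to row and column factors, $c(huh')^k$ is the pairing of
$$\bigotimes_C(\ell_CT^C_{h_C}T^C_{u_C})^{\otimes k}\quad\text{with}\quad\bigotimes_C(T^C_{h'_C}\rho_C)^{\otimes k}.$$
Leading zeros in $h_C$ and trailing zeros in $h'_C$ only rescale these vectors. Hence the words of different components can be chosen independently. By (ii) and invertibility, the two families span $\bigotimes_C\mathrm{Sym}^k\mathbb C^{n_C}$ and its dual. At the witness, therefore,
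$$r_\theta(u,k)\ge\prod_C\binom{n_C-1+k}{k}.\tag{2}$$

A minor that proves (2) is analytic on $\Theta$ and, by continuity, not identically zero. So (2) holds almost everywhere, simultaneously for the countably many pairs $(u,k)$. Its right side has degree $\sum_C(n_C-1)$ in $k$, and Lemma 3 completes the proof. □

## 6. Networks without Binary Variables

Put $q=\kappa_--1\ge2$. We construct witnesses with sizes $q^{w_C}$.

### 6.1. From CPTs to Coupled Chains

Components that are shifts of each other have the same set $K$ of variables. For each such $K$, declare free one observed variable with a parent in $K$. One exists because every hidden variable has an observed descendant. Each component then has one free node attached per period.

Call the values $1,\dots,q$ of a hidden variable, and the values $0,1$ of an observed variable, *live*. Every variable has a further value $\bot$. We use CPTs that ignore observed parents. A node with a hidden parent that is not live takes the value $\bot$. Otherwise it takes each live value with probability $\eta\varphi$, and $\bot$ with the remaining probability. Here $\eta>0$ is small, and $\varphi$ is any nonnegative function of the node and its hidden parents.

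The trace of $M_u$ is the total weight, per period, of the configurations of period $|u|$ that show $u$. If such a configuration has positive weight, all its hidden nodes are live, since $\bot$ would propagate to an observed node.

Every edge of $H$ lies in a family. By choosing the functions $\varphi$, we can thus place any nonnegative potential on each shift orbit of edges. We also place a potential $f$ on one hidden parent of each free node, present when that node equals 1. The trace factors over the connected parts of $H$. With potentials equal to 1 on the finite parts, these contribute only to $\gamma$.

Fix a component $C$ of width $w$. Take the cycles of Lemma 2(b), with windings $a_1,\dots,a_m$. Remove one edge from each, and extend the resulting paths to a spanning forest of the quotient with $m$ trees. Give the forest edges potentials that force equality.

Contracting the lifted trees gives a connected graph $C'$ with nodes $z^i_s$, where $1\le i\le m$ and $s\in\mathbb Z$. The removed edges become *chain edges* from $z^i_s$ to $z^i_{s+a_i}$, with potentials $A_i$. Every other orbit $e$ of edges has a potential $J_e$. We number the chains so that $f$ acts on chain 1.

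The graph $C'$ has width $w$, because it contains $w$ disjoint paths from past to future and the image of a separator still separates. Apply Lemma 2(a) to $C'$. The chain edges give $\beta_i-\alpha_i\ge a_i$, and both sides sum to $w$, so equality holds. After shifting the indices of chain $i$ by $\alpha_i$, every edge joins some $z^i_s$ to some $z^j_{s+l}$ with $0\le l\le a_j$.

Let $\sigma_s=(z^i_{s+r}:1\le i\le m,\ 0\le r<a_i)$, and call its $w$ coordinates *wires*. Define a matrix $T$ on $U=(\mathbb C^q)^{\otimes w}$. Its entry is zero if $\sigma_s$ and $\sigma_{s+1}$ disagree on a shared node, and otherwise
$$T[\sigma_s,\sigma_{s+1}]=\prod_iA_i(z^i_s,z^i_{s+a_i})\prod_eJ_e(z^i_s,z^j_{s+l}).$$
Let $F$ be the diagonal matrix $f(z^1_s)$. Then $T_0^C=T$ and $T_1^C=FT$ satisfy (i). Any offset in the position of the free node only rotates $u_C$, which preserves the trace. For positive potentials, $T$ is primitive.

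It remains to obtain invertibility and (ii). Both are Zariski open conditions, and positive potentials are Zariski dense among complex ones. *We may therefore use complex potentials.*

### 6.2. A Tree of Chains

Let $\mathbb T$ be the group of invertible diagonal matrices on the wire $z^1_s$. For invertible $T$, let $G(T)$ be the group generated by all $T^{-j}\mathbb TT^j$, $j\in\mathbb Z$. By (A1) it is algebraic. Write $\mathfrak g(T)$ for its Lie algebra.

Fix a spanning tree of the quotient of $C'$, and set $J_e=1$ off the tree. The chain and tree edges split $C'$ into $\nu=\gcd(a_1,\dots,a_m)$ *pieces*. To see this, renumber the chains other than the first so that tree edges join equal indices. The pieces are then the residue classes of the index modulo $\nu$.

Each piece owns $w/\nu$ wires, so $U=\bigotimes_rU_r$ with one factor per piece. Put $\mathfrak h=\sum_r\mathfrak{gl}(U_r)$. Up to a cyclic permutation of the factors, $T$ is a tensor product over the pieces. Hence $\mathfrak g(T)\subseteq\mathfrak h$.

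**Lemma 5.** *For a Zariski dense set of potentials on the chain and tree edges, $T$ is invertible and diagonalizable, and $\mathfrak g(T)=\mathfrak h$.*

Proof: Use first the numbering in which tree edges join equal indices, and write $\tilde T,\tilde{\mathfrak h}$ for the corresponding objects. Name the wires $(i,r)$, with $r$ modulo $a_i$, and call $(i,0)$ the *head* of chain $i$. Then
$$\tilde T=JAR,$$
where $J$ is the diagonal product of the tree potentials on the heads, $A$ applies $A_i$ to each head, and $R$ rotates the wires of each chain.

Choose $A_i=\Pi B$, where $\Pi$ reverses the $q$ values and $B$ is upper triangular with all entries on and above the diagonal equal to 1. Choose generic tree potentials. Write $G=G(\tilde T)$ and $\mathfrak g=\mathfrak g(\tilde T)$. Let $\mu_i$ be the group of diagonal matrices on head $i$ whose entries are $q$th roots of unity. We have $\mu_1\subseteq G$.

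*Propagation.* Suppose $\mu_i\subseteq G$. A wire is affected only when it is at the head, so for $Z\in\mu_i$,
$$\tilde T^{-a_i}Z\tilde T^{a_i}=A_i^{-1}ZA_i,\qquad \tilde T^{a_i}Z\tilde T^{-a_i}=JA_iZA_i^{-1}J^{-1}.$$
Put $B'=\Pi B\Pi^{-1}$, which is lower triangular. Since $\Pi$ normalizes $\mu_i$, the group $G$ contains the unipotent matrices
$$Z^{-1}B^{-1}ZB\qquad\text{and}\qquad J\,(Z^{-1}B'ZB'^{-1})\,J^{-1}.$$
Their logarithms lie in $\mathfrak g$. If $Z_{rr}\ne Z_{r+1,r+1}$, these logarithms have nonzero terms in positions $(r,r+1)$ and $(r+1,r)$, respectively.

Under conjugation by $\mu_i$, the positions on one side of the diagonal carry distinct characters. Averaging therefore isolates
$$E_{r,r+1}\in\mathfrak g,\qquad JE_{r+1,r}J^{-1}=E_{r+1,r}\otimes\Delta_r\in\mathfrak g.$$
Here $E_{rs}$ is a matrix unit on head $i$, and $\Delta_r$ is diagonal on the neighbouring heads. By genericity, its entries are distinct and nonzero.

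The bracket of these two elements is $(E_{rr}-E_{r+1,r+1})\otimes\Delta_r$. Bracketing with it multiplies either element by $\pm2\Delta_r$. Interpolation shows that $\mathfrak g$ contains $X\otimes\Delta$ for every $X\in\mathfrak{sl}_q$ on head $i$ and every diagonal $\Delta$ on the neighbouring heads.

Thus $G$ can apply to head $i$ any element of $\mathrm{SL}_q$, chosen as a function of the neighbouring heads. Choose scalar matrices $\zeta I$, with $\zeta^q=1$ and $\zeta$ depending on head $j$. This gives $\mu_j\subseteq G$ for each neighbour $j$. (This device is the phase kickback of [23].) By induction along the tree, the conclusions hold at every head.

*Generation.* By Lemma 1, $G$ contains the special linear group of all heads together. It also contains the scalars, and hence $JA$. So $R$ normalizes $G$. For each $s$, $\mathfrak g$ therefore contains $\mathfrak{sl}$ of the wires $\{(i,s\bmod a_i)\}_i$. The sets for $s$ and $s+a_i$ share a wire, so these sets connect each piece. Lemma 1 gives $\mathfrak g(\tilde T)=\tilde{\mathfrak h}$.

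By (A1), this equality is a maximal rank condition on iterated brackets. It is thus Zariski open among the potentials with $\tilde T$ invertible. Unitary $A_i$ and potentials $J_e$ of modulus 1 are Zariski dense. So the equality holds on a Zariski dense set on which $\tilde T$ is unitary.

*Return to $T$.* A product of copies of $T$ and elements of $\mathbb T$ has the same trace as the corresponding product with $\tilde T$, since both sum over the same periodic configurations. The representation with $\tilde T$ is irreducible. By (A4), one conjugation fixes $\mathbb T$ and carries $\tilde T$ to $T$. Hence $T$ is invertible and diagonalizable, and $\dim\mathfrak g(T)=\dim\tilde{\mathfrak h}=\dim\mathfrak h$. □

### 6.3. Joining the Pieces

**Lemma 6.** *For every $k$, there are complex potentials on $C'$ for which $T$ is invertible and $T,FT$ act irreducibly on $\mathrm{Sym}^kU$.*

Proof: Give $f$ multiplicatively independent values, so that the powers of $F$ are Zariski dense in $\mathbb T$. Start with a matrix $T$ from Lemma 5. Let $\chi=(1,-1,0,\dots,0)$. On each orbit $e$ of edges between different pieces, put
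$$J_e(z,z')=1+\varepsilon c_e\chi(z)\chi(z').$$
The resulting matrix is
$$T(\varepsilon)=(I+\varepsilon L+O(\varepsilon^2))\,T,\qquad L=\sum_ec_eL_e.$$
Let $X,X'$ denote multiplication by $\chi$ on the wires at the two ends of $e$. Then $L_e=XX'$ if $l<a_j$, and $L_e=X\,TX'T^{-1}$ if $l=a_j$. In either case $L_e\in W_{\{r,r'\}}$, where $r,r'$ are the pieces joined.

Let a bar denote projection onto the matrices commuting with $T$, along the other eigenspaces of conjugation by $T$. Then
$$\operatorname{tr}(\bar L_eT^\nu)=\operatorname{tr}(L_eT^\nu).$$
The right side is the total weight of configurations of period $\nu$, with $\chi\chi$ inserted on one copy of $e$. It is a polynomial in the chain and tree potentials. It equals 1 when $J=1$ and every $A_i=E_{11}$. By the density in Lemma 5, we may assume that it is nonzero for all $e$.

Now $\bar L_e$ is nonzero, lies in the sum of the shifts of $W_{\{r,r'\}}$, and is invariant under the conjugation that permutes these shifts. So it has a nonzero component in each. Choose the $c_e$ so that none of these components cancels in $\bar L$. Since $C'$ is connected, Lemma 1 shows that $\mathfrak h$ and $\bar L$ generate $\mathfrak{gl}(U)$.

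Suppose that, along a sequence $\varepsilon\to0$, the matrices $T(\varepsilon)$ and $FT(\varepsilon)$ preserve proper nonzero subspaces $\mathcal W_\varepsilon$ of $\mathrm{Sym}^kU$. Pass to a limit $\mathcal W$ in a Grassmannian. It is preserved by $T$ and $\mathbb T$, and so by $\mathfrak h$.

Let $S(\varepsilon)$ be the action of $T(\varepsilon)$ on $\mathrm{Sym}^kU$, and let $L$ act there as a derivation. For an eigenvalue $\xi$ of $S(0)$, let $P_\xi(\varepsilon)$ be the spectral projection for the eigenvalues near $\xi$. It is analytic in $\varepsilon$ and preserves $\mathcal W_\varepsilon$. Since $S(0)$ is diagonalizable,
$$\varepsilon^{-1}P_\xi(\varepsilon)\,(S(\varepsilon)-\xi)\,P_\xi(\varepsilon)\ \longrightarrow\ \xi\,P_\xi(0)LP_\xi(0).$$
Hence $\mathcal W$ is preserved by $\sum_\xi P_\xi(0)LP_\xi(0)$, which is the action of $\bar L$. It is thus preserved by $\mathfrak{gl}(U)$, contrary to (A4). □

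Proof of Theorem 1: Lemma 6 and Section 6.1 give witnesses of every order with sizes $q^{w_C}$. Apply Lemma 4 and Proposition 1. □

## 7. Persistent Networks

In a persistent structure no value needs to be reserved for $\bot$. We use slowly changing variables and weak sensors instead.

Declare all observed variables free, and define a parameter $\theta_\varepsilon$ as follows. Every CPT ignores observed parents. If a variable is a parent at both lags, only one copy is used.

- A hidden variable $x$ moves from $r$ to $r+1\pmod{\kappa_x}$ with probability $\varepsilon b_{x,r}(z)$, and otherwise stays. Here $z$ lists its other hidden parents.
- An observed variable $o$ takes the values $1$ and $0$ with probabilities $(1\pm\varepsilon f_o(z))/2$. Here $z$ lists its hidden parents, and $f_o=0$ if there are none.

All remaining numbers $b_{x,r}(z)$ and $f_o(z)$ are positive and algebraically independent.

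Let $T_a^C$ be the transition matrix of the variables of $C$, weighted by twice the probability of each attached observation. These matrices satisfy (i), and are invertible and primitive for small $\varepsilon$. Moreover,
$$T^C_a=I+\varepsilon L_a+O(\varepsilon^2),\qquad L_a=Q+\sum_o\pm f_o,$$
where every choice of signs occurs, and
$$Q=\sum_{x,r}(E_{r,r+1}-E_{rr})^{(x)}\otimes b_{x,r}.$$
Functions here act as diagonal matrices.

**Lemma 7.** *An algebraic group $G$ whose Lie algebra $\mathfrak g$ contains all the $L_a$ contains $\mathrm{SL}_{N_C}$.*

Proof: The algebra $\mathfrak g$ contains $Q$ and every $f_o$. By (A2), it contains all diagonal matrices on the hidden parents of each $o$.

Call $x$ *reached* if, for some $m\ge2$, $G$ contains all diagonal matrices on $x$ whose entries are $m$th roots of unity. Hidden parents of observed variables are reached. Suppose $x$ is reached. The only terms of $Q$ that fail to commute with these matrices are $X_r=E_{r,r+1}\otimes b_{x,r}$. Put $\bar b=\prod_rb_{x,r}$.

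If $\kappa_x\ge3$, the $X_r$ carry distinct nontrivial characters, so each lies in $\mathfrak g$. Bracketing around the cycle gives $(E_{rr}-E_{r+1,r+1})\otimes\bar b$, and further brackets multiply $X_r$ by powers of $\bar b$. The values of $\bar b$ are distinct. Hence $E_{r,r+1}\otimes1_z\in\mathfrak g$ for every $r$ and $z$. So $G$ can apply any element of $\mathrm{SL}_{\kappa_x}$, and in particular any $\kappa_x$th root of unity, at $z$ alone.

If $\kappa_x=2$, then $X_1+X_2\in\mathfrak g$. This matrix equals $\sum_z\bar b(z)^{1/2}X'_z$, where $X'_z$ has eigenvalues $\pm1$ at $z$ and is zero elsewhere. By (A2), $X'_z\in\mathfrak g$. The matrix $\exp(\pi\mathrm iX'_z)$ applies $-1$ at $z$ alone.

In both cases the hidden parents of $x$ are reached. Every hidden variable has an observed descendant, so all variables of $C$ are reached.

Averaging $Q$ over all these finite groups leaves its diagonal part, $-\sum b_{x,r}(z)1_{x=r,\,z}$. By (A2), each indicator in this sum lies in $\mathfrak g$. Brackets with these indicators split $\sum_rX_r$ into the terms $E_{r,r+1}\otimes1_z$. Thus $\mathfrak g$ contains $\mathfrak{sl}$ of each variable, and all diagonal matrices on the hidden variables of each family. The families connect $C$, so Lemma 1 applies. □

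Proof of Theorem 2: Fix $k$. Suppose the $T_a^C$ are reducible on $\mathrm{Sym}^k\mathbb C^{N_C}$ along a sequence $\varepsilon\to0$. A limit of their invariant subspaces is preserved by all the $L_a$. Its stabilizer is algebraic, so Lemma 7 contradicts (A4).

Hence $\theta_\varepsilon$ is a witness of order $k$ with sizes $(N_C)$ for all small $\varepsilon$. Lemma 4 gives the lower bound. The proof of Proposition 1, with $S_n$ the $n$th slice of $C$, gives the upper bound. □

## 8. Forecasting with Finite Precision

Proof of Theorem 3: For $\theta\in\Theta$, the posterior of the current hidden variables is a product over components. It is a point of a product $\mathcal S$ of simplices, of dimension $D^*$. Each step multiplies every factor by a positive matrix determined by the last two observations, and normalizes.

These maps contract Hilbert's projective metric and have images in a compact subset of the interior [24]. Rounding to a grid of mesh proportional to $\delta$ after each step therefore gives a $\delta$-accurate machine with $O(\delta^{-D^*})$ states. For the lower bound, we show that the posteriors can be dense in a ball.

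For $y\in\mathcal A$, let $L_y$ be the block diagonal matrix formed by the matrices $L_a$ of Section 7, one block per component. By Lemma 7 and (A3), the Lie algebra generated by the $L_y$ projects in each block onto an algebra containing $\mathfrak{sl}_{N_C}$. It also contains a non-scalar matrix $f_o$ supported in that block. Taking brackets, it contains $\bigoplus_C\mathfrak{sl}_{N_C}$. The same holds over $\mathbb R$, since the generators are real.

By the accessibility theorem [25], the products of the matrices $e^{tL_y}$, $t\ge0$, have nonempty interior in the Lie group they generate. Multiplying by $e^{L_0}$ gives an interior element with positive blocks. Let $b^*\in\mathcal S$ be its fixed point. The images of $b^*$ under nearby products cover a closed ball $\mathcal B$ centred at $b^*$. By compactness, finitely many products $g_j$ satisfy
$$\mathcal B\subseteq\bigcup_j(\operatorname{int}\mathcal B)\,g_j,\tag{3}$$
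and this inclusion survives small changes of the $g_j$.

Blockwise, $e^{tL_y}$ is the limit of $(T_a^C)^{\lfloor t/\varepsilon\rfloor}$ as $\varepsilon\to0$. So for small $\varepsilon$, (3) holds at $\theta_\varepsilon$ with the $g_j$ replaced by the updates along certain words, which we may end with $0$. Fix such an $\varepsilon$ for which $\theta_\varepsilon$ is a witness of order 1.

Then (3) also holds for all $\theta\in\Theta$ near $\theta_\varepsilon$, when the preceding observation is $0$. By iteration, each point of $\mathcal B$ is the image of a point of $\mathcal B$ under arbitrarily long words. By contraction, it is a limit of posteriors after histories that end with $0$.

At $\theta_\varepsilon$, irreducibility shows that the vectors $T^C_u\mathbf 1$ span $\mathbb R^{N_C}$. Hence, for some $m$, a linear map recovers the point of $\mathcal S$ from the distribution of the next $m$ observations. For nearby $\theta$, the same composition is $C^1$-close to the identity on the convex set $\mathcal S$. So the posterior remains a Lipschitz function of that distribution.

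Suppose two histories ending with $0$ lead a $\delta$-accurate machine to the same state. Their $m$-step probabilities differ by at most $2m\delta$, so their posteriors differ by $O(\delta)$. Covering a dense subset of $\mathcal B$ by sets of this diameter takes $\Omega(\delta^{-D^*})$ sets. □

## 9. Binary Networks without Persistence

The hypothesis on cardinalities in Theorem 1 reflects a real difference between two and three values.

**Proposition 2.** *For each $n$ there is a graph with $3n$ variables, in-degree at most 2, and one component of width $n$, with the following properties. If its variables are binary, then $D(\theta)\le2n+1$ for every $\theta\in\Theta$. If they are ternary, then $D(\theta)\ge2^n-1$ for almost every $\theta$.*

Proof: Take parentless variables $X^1,\dots,X^n$, and a directed path $Z^1\to\dots\to Z^{2n}$ within each slice. Add the arcs $X^i_{t-1}\to Z_t^{2i-1}$ and $X^i_t\to Z_t^{2i}$. Only $Y=Z^{2n}$ is observed.

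The hidden graph is connected. It contains the $n$ disjoint paths $\dots,X^i_{t-1},Z^{2i-1}_t,X^i_t,\dots$, and the nodes $X^1_t,\dots,X^n_t$ separate it. So its width is $n$, and Theorem 1 gives the ternary bound.

In the binary case, the probability of $Z^j=1$ given its parents has the form $b_j+a_jZ^{j-1}$, where $a_j,b_j$ depend on a single $X$-node and $a_1=0$. Therefore
$$P(Y_t=1\mid X_{t-1},X_t)=\sum_{j=1}^{2n}b_j\prod_{l>j}a_l=\sum_{j=1}^{2n}\varphi_j(X_{t-1})\,\psi_j(X_t)$$
for fixed functions $\varphi_j,\psi_j$. For $t\ge1$, the posterior of $X_t$ thus lies in the span of $P(X_t)$ and the $2n$ functions $P(X_t)\psi_j(X_t)$. Its $2n+1$ coefficients are updated by a linear map followed by normalization, and they determine the forecast. □

## 10. Conclusion

For almost all parameters of non-binary or persistent networks, the difficulty described in [4] cannot be removed by changing the representation. Every exact tame forecaster needs memory exponential in the width of each hidden component. In the persistent case, it cannot save even one register over the joint tables. Observed variables that leave only narrow components, such as the agent interfaces of [5], are thus necessary as well as sufficient for small memory.

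The results have limits. They concern the joint forecast of the next observation, after every history, over an unbounded horizon. Theorems 1 and 2 exclude a null set of parameters, which may contain deterministic or symmetric models of practical interest. Theorem 3 holds on an open set of parameters and is asymptotic in the accuracy.

Two questions remain open. One is the exact generic memory between the bounds of Theorem 1. The other is the classification of binary networks without persistence, where Proposition 2 shows that width must be replaced by another quantity.

## References

[1] U. Kjærulff, A computational scheme for reasoning in dynamic probabilistic networks, in: Proc. 8th Conf. on Uncertainty in Artificial Intelligence, 1992.

[2] A. Darwiche, Constant-space reasoning in dynamic Bayesian networks, International Journal of Approximate Reasoning 26 (2001).

[3] J. Bilmes, C. Bartels, On triangulating dynamic graphical models, in: Proc. 19th Conf. on Uncertainty in Artificial Intelligence, 2003.

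[4] S. Russell, P. Norvig, Artificial Intelligence: A Modern Approach (2nd Ed.), Prentice Hall, 2003.

[5] Y. Xiang, J. Smith, J. Kroes, Multiagent Bayesian forecasting of structural time-invariant dynamic systems with graphical models, International Journal of Approximate Reasoning 52 (2011).

[6] X. Boyen, D. Koller, Tractable inference for complex stochastic processes, in: Proc. 14th Conf. on Uncertainty in Artificial Intelligence, 1998.

[7] D. Koller, N. Friedman, Probabilistic Graphical Models, MIT Press, 2009, Ch. 15.

[8] B. Bonet, H. Geffner, Factored probabilistic belief tracking, in: Proc. 25th Inter. Joint Conf. on Artificial Intelligence, 2016.

[9] J. Vlasselaer, W. Meert, G. Van den Broeck, L. De Raedt, Exploiting local and repeated structure in dynamic Bayesian networks, Artificial Intelligence 232 (2016).

[10] D. A. Hameedi, From exponential to polynomial: An exact filter for high-dimensional MSM models, arXiv:2608.22864, 2026.

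[11] L. Rimella, N. Whiteley, Exploiting locality in high-dimensional factorial hidden Markov models, Journal of Machine Learning Research 23 (2022).

[12] J. Kwisthout, H. Bodlaender, L. van der Gaag, The necessity of bounded treewidth for efficient inference in Bayesian networks, in: Proc. 19th European Conf. on Artificial Intelligence, 2010.

[13] J. Carlyle, A. Paz, Realizations by stochastic finite automata, Journal of Computer and System Sciences 5 (1971).

[14] M. Chaleyat-Maurel, D. Michel, Des résultats de non existence de filtre de dimension finie, Stochastics 13 (1984).

[15] D.-J. Feng, A. Käenmäki, Self-affine sets in analytic curves and algebraic surfaces, arXiv:1612.07136, 2016.

[16] S. Lloyd, Almost any quantum logic gate is universal, Physical Review Letters 75 (1995).

[17] D. Burgarth, S. Bose, C. Bruder, V. Giovannetti, Local controllability of quantum networks, Physical Review A 79 (2009).

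[18] L. van den Dries, C. Miller, On the real exponential field with restricted analytic functions, Israel Journal of Mathematics 85 (1994).

[19] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[20] A. Borel, Linear Algebraic Groups (2nd Ed.), Springer, 1991.

[21] R. Zeier, T. Schulte-Herbrüggen, Symmetry principles in quantum systems theory, Journal of Mathematical Physics 52 (2011).

[22] J. Orlin, Maximum-throughput dynamic network flows, Mathematical Programming 27 (1983).

[23] R. Cleve, A. Ekert, C. Macchiavello, M. Mosca, Quantum algorithms revisited, Proc. Royal Society of London A 454 (1998).

[24] G. Birkhoff, Extensions of Jentzsch's theorem, Transactions of the American Mathematical Society 85 (1957).

[25] V. Jurdjevic, H. Sussmann, Control systems on Lie groups, Journal of Differential Equations 12 (1972).
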